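\documentclass[twoside,11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{A Short Proof of FDR Control and Power Optimality\\ for Robust Conformalized Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Conformalized Selection (RCS) picks out correctly classified test points using calibration data whose labels are noisy. Its main theorem, due to Yu, Wei and Jing, states that it asymptotically controls the false discovery rate (FDR) and attains the power of the best oracle threshold. The existing proof rests on four uniform strong laws and treats the two conclusions separately. In this paper, we prove the full theorem from the weak law of large numbers at fixed thresholds. The key step is to replace the random threshold by a single number, its upper limit in probability. One monotonicity inequality shows that this number is an optimal oracle threshold, and both conclusions follow together. No uniform convergence is cited or proved, and no grid or subsequence is used. The argument also removes the assumption of bounded weights, identifies the limit of the FDR, and extends the power guarantee to estimated weights.
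\end{abstract}

\section{Introduction}

When a classifier labels a large pool of data, one would like to accept as many of its predictions as possible while keeping the share of mistakes among them small. The usual measure of that share is the false discovery rate (FDR) of \citet{bh1995}. Given correctly labeled calibration data, conformal methods control the FDR in finite samples \citep{jin2023a,sun2025}.

For calibration data with noisy labels, \citet{yu2026} proposed \textit{Robust Conformalized Selection} (RCS). It estimates the false discovery proportion (FDP) at each threshold from reweighted calibration errors, and uses the largest threshold at which the estimate meets the target. Their main result (Theorem~11, in their Section~4.2) says that RCS controls the FDR asymptotically and that its power tends to the oracle power. The difficulty is that the threshold depends on all the data and need not converge. Their proof has three parts:
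\begin{itemize}
\item For \textit{uniform convergence}, four empirical processes are shown to converge almost surely, uniformly in the threshold, by the Glivenko--Cantelli theorem for Vapnik--Chervonenkis classes.
\item For \textit{FDR control}, the selected fraction is bounded away from zero, the uniform errors are divided by it, and the reverse Fatou lemma is applied.
\item For \textit{power}, convergent subsequences of the random threshold are extracted, and the uniform laws are used again to show that every accumulation point is optimal.
\end{itemize}
Uniform convergence is also the standard route to related results \citep{storey2004,ferreira2006,dobriban2026}. This paper shows that it can be dispensed with.

\subsection{Our Contributions}

We obtain the following results.
\begin{itemize}
\item[1.] We prove the main theorem of \citet{yu2026} in about one page, without their assumption that the weights are bounded (Theorem~\ref{thm:main}). The only limit theorem applied to the data is the weak law of large numbers for i.i.d.\ integrable variables.
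\item[2.] The same argument gives the exact limit of the FDR, FDR control and optimal power under $L_1$-consistent estimated weights, and the guarantees for the two specializations of RCS.
\end{itemize}
The simplification comes from studying a \textit{nonrandom} threshold $\tau$, the supremum of the levels that RCS reaches with non-vanishing probability. An inequality that holds with non-vanishing probability between two consistent estimators must hold between their limits. This shows that $\tau$ satisfies the oracle constraint. RCS then agrees with the fixed rule ``select if the score is at most $\tau$'' on all but a vanishing fraction of the test points, so it has the same limiting FDR and power as that rule.

\paragraph*{Paper outline.}
Section~\ref{sec:prelim} fixes notation and recalls RCS. Section~\ref{sec:main} defines $\tau$ and states the results, Section~\ref{sec:special} treats the specializations, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:proofs} contains all proofs; that of the main theorem is complete in Appendix~\ref{app:main}.

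\section{Preliminary}\label{sec:prelim}

\subsection{Problem Setup}

Let $(X_i,Y_i,\tilde Y_i)$, $i\in[n+m]:=\{1,\dots,n+m\}$, be i.i.d.\ copies of $(X,Y,\tilde Y)$, where $X\in\mathcal X$ is a feature, $Y\in[K]$ is its true label, and $\tilde Y\in[K]$ is a noisy label. We observe the calibration pairs $\{(X_i,\tilde Y_i)\}_{i=1}^n$ and the test features $\{X_{n+j}\}_{j=1}^m$. A classifier $\hat f:\mathcal X\to[K]$ and an uncertainty score $U:\mathcal X\to[0,1]$ are fixed and measurable. Write $\hat Y_i=\hat f(X_i)$ and $U_i=U(X_i)$, and likewise $\hat Y=\hat f(X)$ and $U=U(X)$.

The classes are partitioned into groups, each with its own target level. RCS treats the groups separately, so we fix one group $\cA\subseteq[K]$ with level $\alpha\in(0,1)$ and omit it from the notation. A selection set $\cR\subseteq\{j\in[m]:\hat Y_{n+j}\in\cA\}$ is assessed through the ratios
\begin{equation}\label{eq:ratios}
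\mathrm{FDP}=\frac{\#\{j\in\cR:Y_{n+j}\neq\hat Y_{n+j}\}}{1\vee|\cR|},
\qquad
\mathrm{Rec}=\frac{\#\{j\in\cR:Y_{n+j}=\hat Y_{n+j}\}}{1\vee\#\{j\in[m]:Y_{n+j}\in\cA\}},
\end{equation}
both of which lie in $[0,1]$. Their means are $\mathrm{FDR}=\EE[\mathrm{FDP}]$ and the recovery-type power $\mathrm{rPower}=\EE[\mathrm{Rec}]$. Limits in the sample sizes are taken as $n,m\to\infty$, with no condition on $n/m$.

\subsection{Recap: Robust Conformalized Selection}

RCS uses the localized weights
\[
w_k(x)=\frac{\PP(Y\neq k\mid X=x)}{\PP(\tilde Y\neq k\mid X=x)},\qquad k\in\cA .
\]
We call them \textit{well-defined} if, almost surely, the denominator is positive wherever the numerator is, and we put $0/0=0$. For $t\ge0$, let
\begin{gather*}
\cR(t)=\{j\in[m]:\hat Y_{n+j}\in\cA,\ U_{n+j}\le t\},
\qquad
\widehat R(t)=\frac{1\vee|\cR(t)|}{m},\\
\widehat V(t)=\sum_{k\in\cA}\frac{\rho_k}{n}\sum_{i=1}^n w_k(X_i)\,\II\{\hat Y_i=k,\ \tilde Y_i\neq k,\ U_i\le t\},
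\end{gather*}
where
\[
\rho_k=\frac{\#\{j\in[m]:\hat Y_{n+j}=k\}/m}{\#\{i\in[n]:\hat Y_i=k\}/n},
\]
with $\rho_k=0$ if its denominator vanishes. Both $\widehat R$ and $\widehat V$ are nondecreasing, and $\widehat V(t)/\widehat R(t)$ is the FDP estimate of \citet{yu2026}. Call $t$ \textit{admissible} if $t\in[0,1]$ and $\widehat V(t)\le\alpha\widehat R(t)$. RCS returns $\cR=\cR(\hat t)$, where $\hat t$ is the supremum of the admissible thresholds, and returns $\cR=\emptyset$ if there are none. We use only the following property of this output:
\begin{equation}\label{eq:rule}
\cR\supseteq\cR(t)\ \text{ if $t$ is admissible},
\qquad
\cR\subseteq\cR(b)\ \text{ if no $t\ge b$ is admissible}.
\end{equation}

\begin{remark}[Choice of threshold]
\citet{yu2026} write $\hat t$ as a maximum over $[0,1]$, which agrees with our definition whenever it exists. Their Algorithm~1 maximizes over the observed scores in the group. That version also satisfies \eqref{eq:rule}: if $\cR(t)\neq\emptyset$, rounding $t$ down to the nearest such score changes neither $\cR(t)$ nor $\widehat V(t)$. Our results therefore cover both versions.
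\end{remark}

\section{Reduction to a Fixed Threshold}\label{sec:main}

Section~\ref{sec:method} introduces the threshold on which the proof is built. Section~\ref{sec:theory} states the FDR and power guarantees, and Section~\ref{sec:robust} extends them to estimated weights.

\subsection{Methodology}\label{sec:method}

The population fractions of selections, false selections and correct selections at threshold $t$ are the nondecreasing functions
\[
R(t)=\PP(\hat Y\in\cA,\ U\le t),\quad
V(t)=\PP(\hat Y\in\cA,\ Y\neq\hat Y,\ U\le t),\quad
T(t)=R(t)-V(t).
\]
At a fixed $t$, the weak law gives $\widehat R(t)\pto R(t)$ and $\widehat V(t)\pto V(t)$. It does not apply at the random point $\hat t$, so we look for a fixed point to stand in for it. For $a\ge0$, let $E_a$ be the event that some $t\ge a$ is admissible, and define
\begin{equation}\label{eq:tau}
J=\{a\ge0:\PP(E_a)\not\to0\},\qquad \tau=\sup J .
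\end{equation}
The number $\tau$ depends on neither the sample nor the sample sizes.

\begin{remark}[Insight of $\tau$]
In the terminology of \citet{han1993}, $\tau$ is the limit superior in probability of $\hat t$. Its definition guarantees that every neighborhood of $\tau$ contains an admissible threshold with probability not tending to zero. That probability may be small, but this is harmless, because the weak law at the two ends of the neighborhood fails with a probability that does tend to zero. The definition thus locates the one place where the estimates have to be examined, and no simultaneous control over thresholds is needed.
\end{remark}

\subsection{FDR Control and Optimality}\label{sec:theory}

The oracle feasible set, its largest selection mass, and the population power are
\[
\cF=\{t\in[0,1]:R(t)>0,\ V(t)\le\alpha R(t)\},\quad
R^*=\sup_{t\in\cF}R(t),\quad
\mathrm{rPower}^\infty(t)=\frac{T(t)}{\PP(Y\in\cA)}.
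\]
We work under Assumption~10 of \citet{yu2026}, which reads as follows in our notation.

\begin{assumption}\label{ass}
(1) The probabilities $\PP(Y\in\cA)$ and $\PP(\hat Y=k)$, $k\in\cA$, are positive.
(2) The map $t\mapsto\PP(U\le t\mid Y=k,\hat Y=l)$ is continuous on $[0,1]$ whenever $k\in[K]$, $l\in\cA$ and the conditioning event has positive probability.
(3) $R^*>0$, and each $\delta>0$ admits a $t_\delta\in[0,1]$ with $V(t_\delta)<\alpha R(t_\delta)$ and $R(t_\delta)\ge R^*-\delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that the weights $w_k$, $k\in\cA$, are well-defined and that Assumption~\ref{ass} holds. Then RCS satisfies
\begin{itemize}
\item[(1)] $\limsup_{n,m\to\infty}\mathrm{FDR}\le\alpha$;
\item[(2)] $\lim_{n,m\to\infty}\mathrm{rPower}=\sup_{t\in\cF}\mathrm{rPower}^\infty(t)$.
\end{itemize}
\end{theorem}

This is Theorem~11 of \citet{yu2026} with one hypothesis removed: the weights need not be bounded.

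\begin{remark}[Unbounded weights]
Suppose that an annotator reports the true label with probability $\pi(X)>0$, independently of $Y$ given $X$, and otherwise copies the prediction $\hat Y$. Then $w_k(x)=1/\pi(x)$ wherever $\hat f(x)=k$ and $\PP(Y\neq k\mid X=x)>0$. Theorem~\ref{thm:main} applies even if $\pi$ is not bounded away from zero.
\end{remark}

The proof shows that the FDR converges, and the limit has a simple form.

\begin{corollary}\label{cor:limit}
Under the conditions of Theorem~\ref{thm:main},
$\mathrm{FDR}\to\min\{\alpha,\ \PP(Y\neq\hat Y\mid\hat Y\in\cA)\}$.
\end{corollary}

Theorem~\ref{thm:main} concerns a given score. \citet[Theorem~13]{yu2026} also identify the best score. To make the treatment of power optimality complete, we restate that result and give it a brief proof.

\begin{proposition}\label{prop:score}
Let $U^*(x)=\PP(Y\neq\hat f(X)\mid X=x)$, and suppose that the conditions of Theorem~\ref{thm:main} hold for $U^*$. Then $\sup_{t\in\cF}\mathrm{rPower}^\infty(t)$ is maximized over all scores by $U^*$, and the power of RCS with score $U^*$ tends to this maximum.
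\end{proposition}

\subsection{Robustness to Estimated Localized Weights}\label{sec:robust}

In applications the weights are estimated. \citet[Theorem~14]{yu2026} prove FDR control when the true weights are bounded and the estimates are consistent in $L_2$. Our argument needs only consistency in $L_1$, and it gives the power as well.

\begin{theorem}\label{thm:robust}
Assume the conditions of Theorem~\ref{thm:main}. For $k\in\cA$, let $\hat w_k=\hat w_{n,m,k}:\mathcal X\to\mathbb R$ be trained independently of the calibration and test data, with $\|\hat w_k-w_k\|_{L_1(P_X)}\pto0$. Then conclusions (1) and (2) hold for RCS run with $\hat w_k$ in place of $w_k$.
\end{theorem}

\section{Specializations}\label{sec:special}

We now recover the two specializations in Section~5 of \citet{yu2026}.

\subsection{Selection under the Randomized Response Model}

In this model the label is replaced, with probability $\epsilon\in(0,1)$, by a uniform draw from $[K]$, the randomization being independent of $(X,Y)$. The simplified RCS sets every weight in $\widehat V$ to one and defines admissibility at the level
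\[
\tilde\alpha=(1-\epsilon)\alpha+\epsilon(1-1/K).
\]
It returns the largest set $\cR(t)$ with $t$ admissible. The next statement is their Proposition~16.

\begin{proposition}\label{prop:rr}
Under the randomized response model and Assumption~\ref{ass}, the simplified RCS satisfies conclusions (1) and (2) of Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Selection of Large Responses}

Suppose that the responses are real and that the aim is to select candidates with $Y>c$. Replace $Y$ and $\tilde Y$ by the labels $1+\II\{Y>c\}$ and $1+\II\{\tilde Y>c\}$, and take $\hat f\equiv2$ and $\cA=\{2\}$. With these choices, Theorem~\ref{thm:main} gives Corollary~17 of \citet{yu2026}, again without a bound on the weight.

\section{Discussion}\label{sec:discussion}

We have derived the FDR control and the power optimality of RCS from one fact: its output differs from that of a fixed oracle threshold in $o(m)$ points on average. The proof uses that the selection sets are nested, and that the estimates are monotone and pointwise consistent for continuous limits. Label noise enters only through the computation of one expectation.

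Like the original theorem, our results are asymptotic and give no rate. Finite-sample bounds would call for quantitative information on the tails of the weights and on how $V-\alpha R$ crosses zero.

\appendix

\section{Further Discussion of Related Work}\label{app:related}

The closest work is \citet{yu2026}, to whom the procedure, the assumption and the theorem are due. We know of no proof of the theorem other than the one in their Appendix~B.5. We share three elementary observations with that proof, and derive each again below: the weighting identity \eqref{eq:identity}, the admissibility of $t_\delta$, and the fact that a maximizer of $R$ over $\cF$ also maximizes $T$. Our Step~2 plays the role of their analysis of accumulation points. Those points are random, and their proof passes to the limit at them through the uniform laws of their Lemma~18. Since $\tau$ is not random, our proof has no counterpart of that lemma. It also has no separate argument for the FDR.

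That a step-up procedure behaves asymptotically like a fixed threshold goes back to \citet{genovese2002}. \citet{storey2004} assume pointwise convergence of empirical distributions and upgrade it to uniform convergence. \citet[Theorem~3.1 and Corollary~3.2]{ferreira2006} start from uniform convergence in probability, find the limiting fraction of rejections, and bound the FDP by evaluating at two fixed thresholds. \citet[Lemma~2]{dobriban2026} brackets the Benjamini--Hochberg threshold without assuming a unique crossing, also under uniform convergence. Our Step~3 is a bracketing argument of this kind. For conformal p-values with bounded weights, \citet[Theorem~2.5 and Proposition~3.4]{jin2023b} obtain the limiting FDR and power, and compare selection sets through their symmetric difference.

The limit superior in probability is a standard notion in information theory \citep{han1993}. What we add is its use, in Step~2, as a replacement for uniform convergence. The proof of Proposition~\ref{prop:score} is the classical Neyman--Pearson exchange argument; the optimality of ranking by the conditional error probability is well known in multiple testing \citep{suncai2007}.

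\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Assumption~\ref{ass}(2), $R$ and $V$ are continuous on $[0,1]$. They are constant on $[1,\infty)$.

\medskip\noindent\textit{Step 1: fixed thresholds.}
Since $\hat Y$ and $U$ are functions of $X$, conditioning on $X$ gives
\begin{equation}\label{eq:identity}
\EE\bigl[w_k(X)\,\II\{\hat Y=k,\ \tilde Y\neq k,\ U\le t\}\bigr]=\PP(\hat Y=k,\ Y\neq k,\ U\le t).
\end{equation}
In particular, the nonnegative variable on the left is integrable. By the weak law and Assumption~\ref{ass}(1), we have $\rho_k\pto1$ and
\begin{equation}\label{eq:wlln}
\widehat V(t)\pto V(t),\qquad \widehat R(t)\pto R(t)\qquad\text{for each fixed }t\ge0 .
\end{equation}
As $V(t_\delta)<\alpha R(t_\delta)$, each $t_\delta$ is admissible with probability tending to one.

\medskip\noindent\textit{Step 2: $\tau$ is an optimal oracle threshold.}
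Recall from \eqref{eq:tau} that $E_a$ is the event that some $t\ge a$ is admissible, that $J=\{a\ge0:\PP(E_a)\not\to0\}$, and that $\tau=\sup J$. The set $J$ lies in $[0,1]$ and contains every $t_\delta$. Hence $t_\delta\le\tau\le1$ for every $\delta$, and so $R(\tau)\ge R^*>0$.

Fix $a\in J$ and $b>\tau$. Then $\PP(E_b)\to0$, so $\PP(E_a\setminus E_b)\not\to0$. On $E_a\setminus E_b$ some $t\in[a,b)$ is admissible, and therefore
\begin{equation}\label{eq:key}
\widehat V(a)\le\widehat V(t)\le\alpha\widehat R(t)\le\alpha\widehat R(b).
\end{equation}
Thus $\PP\{\widehat V(a)\le\alpha\widehat R(b)\}\not\to0$, which by \eqref{eq:wlln} forces $V(a)\le\alpha R(b)$. Letting $a\to\tau$ within $J$ and $b\downarrow\tau$ gives $V(\tau)\le\alpha R(\tau)$. We conclude that $\tau\in\cF$ and $R(\tau)=R^*$.

Moreover, $\tau$ maximizes $T$ over $\cF$. Indeed, $T$ is nondecreasing, and any $t\in\cF$ with $t>\tau$ satisfies $T(t)-T(\tau)\le R(t)-R(\tau)\le0$.

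\medskip\noindent\textit{Step 3: RCS behaves like the threshold $\tau$.}
Fix $\delta>0$ and $b>\tau$. With probability tending to one, $t_\delta$ is admissible and $E_b$ fails. In that case, by \eqref{eq:rule}, both $\cR$ and $\cR(\tau)$ contain $\cR(t_\delta)$ and are contained in $\cR(b)$. Their symmetric difference, which never has more than $m$ elements, therefore satisfies
\[
\limsup_{n,m\to\infty}\frac{\EE\,|\cR\,\triangle\,\cR(\tau)|}{m}\le R(b)-R(t_\delta)\le R(b)-R(\tau)+\delta .
\]
Letting $b\downarrow\tau$ and $\delta\downarrow0$ gives $\EE\,|\cR\,\triangle\,\cR(\tau)|=o(m)$.

By the weak law, the numbers of all, false and correct selections in $\cR(\tau)$, divided by $m$, converge in probability to $R(\tau)$, $V(\tau)$ and $T(\tau)$. The same is then true of $\cR$. Since $R(\tau)>0$ and $\#\{j:Y_{n+j}\in\cA\}/m\pto\PP(Y\in\cA)>0$, the ratios in \eqref{eq:ratios} satisfy
\[
\mathrm{FDP}\pto\frac{V(\tau)}{R(\tau)}\le\alpha,
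\qquad
\mathrm{Rec}\pto\frac{T(\tau)}{\PP(Y\in\cA)}=\sup_{t\in\cF}\mathrm{rPower}^\infty(t).
\]
Both ratios lie in $[0,1]$, so their means have the same limits. This proves (1) and (2).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}}

\begin{proof}
By continuity, the nonempty set $\cF\cap[\tau,1]$ has a largest element $t^*$. Since
\[
0\le V(t^*)-V(\tau)\le R(t^*)-R(\tau)=0,
\]
the limiting FDR $V(\tau)/R(\tau)$ equals $V(t^*)/R(t^*)$. Put $\theta=V(1)/R(1)=\PP(Y\neq\hat Y\mid\hat Y\in\cA)$. If $\theta\le\alpha$, then $t^*=1$ and the limit is $\theta$. Otherwise $t^*<1$ and $V>\alpha R$ on $(t^*,1]$, so continuity gives $V(t^*)=\alpha R(t^*)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

\begin{proof}
Take any score $U$ and any threshold $t$ in its oracle feasible set. Put $B=\{\hat Y\in\cA,\ U\le t\}$ and $B_s=\{\hat Y\in\cA,\ U^*\le s\}$. We find an $s$ that is feasible for $U^*$ and has at least the power of $B$.

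If $\PP(B_0)\ge\PP(B)$, take $s=0$, since $Y=\hat Y$ almost surely on $B_0$. Otherwise, as $\PP(B_1)\ge\PP(B)$, continuity gives an $s$ with $\PP(B_s)=\PP(B)$. Conditioning on $X$ and using this equality,
\[
\PP(B_s,\ Y\neq\hat Y)-\PP(B,\ Y\neq\hat Y)=\EE\bigl[(U^*-s)(\II_{B_s}-\II_B)\bigr]\le0,
\]
because the integrand is nowhere positive. So $B_s$ has the same mass as $B$ and no greater error mass, as required. The claim about RCS follows from Theorem~\ref{thm:main}(2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Let $D_k=n^{-1}\sum_{i=1}^n|\hat w_k(X_i)-w_k(X_i)|$. For $\eta>0$, Markov's inequality conditional on $\hat w_k$ gives
\[
\PP(D_k>\eta)\le\EE\bigl[1\wedge\eta^{-1}\|\hat w_k-w_k\|_{L_1(P_X)}\bigr]\to0 .
\]
Hence $\Delta:=\sum_{k\in\cA}\rho_kD_k\pto0$. By the triangle inequality, using the estimated weights changes each value $\widehat V(t)$ by at most $\Delta$.

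Define admissibility, $J$ and $\tau$ with the estimated weights, and keep the symbol $\widehat V$ for the true ones. Property \eqref{eq:rule} still holds. Each $t_\delta$ is admissible with probability tending to one, since $\widehat V(t_\delta)+\Delta\pto V(t_\delta)<\alpha R(t_\delta)$. In place of \eqref{eq:key}, an admissible $t\in[a,b)$ gives
\[
\widehat V(a)-\Delta\le\widehat V(t)-\Delta\le\alpha\widehat R(t)\le\alpha\widehat R(b),
\]
which again forces $V(a)\le\alpha R(b)$. The weights play no other role in Appendix~\ref{app:main}, so the rest of that proof applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rr}}

\begin{proof}
The simplified procedure satisfies \eqref{eq:rule}. Under the model,
\[
\PP(\tilde Y\neq k\mid X)=(1-\epsilon)\PP(Y\neq k\mid X)+\epsilon(1-1/K).
\]
With unit weights, $\widehat V$ is therefore nondecreasing and converges in probability, at each fixed point, to the continuous function $\tilde V=(1-\epsilon)V+\epsilon(1-1/K)R$. This function satisfies
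\[
\tilde V-\tilde\alpha R=(1-\epsilon)(V-\alpha R).
\]
Hence each $t_\delta$ is admissible with probability tending to one. Inequality \eqref{eq:key}, at level $\tilde\alpha$, now yields $\tilde V(\tau)\le\tilde\alpha R(\tau)$, that is, $V(\tau)\le\alpha R(\tau)$. The rest of Appendix~\ref{app:main} applies unchanged.
\end{proof}

\end{document}
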